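# Theory of Successive Over-Relaxation for Strongly Convex Quasilinear Finite Element Energies

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A successive subspace correction method [18, 19] improves an approximate solution by solving local problems one after another. When the subspaces are spanned by single nodal basis functions, it becomes the Gauss–Seidel method or, with a relaxation parameter $\omega\in(0,2)$, successive over-relaxation (SOR). The interest of the range $\omega>1$ comes from the theorem of Young [20]. For the discrete Poisson equation with mesh size $h$, a suitable choice with $2-\omega\approx h$ lowers the number of sweeps from order $h^{-2}$ to order $h^{-1}$.

Subspace correction methods have also been analyzed for convex optimization [11, 12, 16]. Park and Xu [13] recently brought the full range of $\omega$ into the convex theory of parallel methods, and they asked for a corresponding theory of successive methods. In their estimates, $\omega>1$ is admissible but gives no gain. This leaves open how much of Young's acceleration survives when the principal part of the equation is nonlinear. The classical theory of nonlinear SOR [10, 15] gives convergence and asymptotic rates, but it does not say how long the nonlinear phase lasts.

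In this paper, we answer this question for energies with principal part $\int_\Omega W(x,\nabla u)\,dx$. We assume that $W$ is strongly convex in the gradient and that its Hessian is bounded and Hölder continuous with exponent $q-2$, where $2<q\le3$. We also assume that the energy grows quadratically around its minimizer, which is automatic under Dirichlet conditions, and that the initial energy error is bounded. In two dimensions, the results are as follows.

- A nonlinear SOR method halves the energy error every $O(h^{-q/(q-1)})$ sweeps, with an additional factor $|\log h|^{3/4}$ if $q=3$. This holds on every quasi-uniform mesh, for Lagrange elements of any fixed degree, and for every ordering of the nodes (Theorem 2).
- The exponent is optimal among all energy-decreasing point relaxation rules that are stationary, scale invariant, and continuous (Theorem 3). For $q=3$, the lower bound holds for every isotropic nonquadratic $C^3$ density in the above class. The examples use natural boundary conditions, a reaction term, and a mesh-dependent load.
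- For the proposed method and these densities, Young's choice $2-\omega\approx h$ needs at least order $h^{-2}$ sweeps in the worst case, so that it gains nothing over the Gauss–Seidel method.

Thus, for smooth planar problems, Young's exponent $1$ is replaced by $3/2$, and the best relaxation parameter satisfies $2-\omega\approx h^{1/2}$, up to logarithms. In three dimensions, we obtain the upper bound $O(h^{-8/5})$ if $q\ge 8/3$.

Section 2 introduces the method and studies a single sweep. Section 3 contains the convergence theorems, and Section 4 proves the lower bound. Section 5 relates the results to earlier work. Section 6 treats a regularized $s$-Laplacian, and Section 7 gives concluding remarks.

## 2 Successive subspace correction methods with over-relaxation

In this section, we describe the problem and the algorithm. Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz polytope with a shape-regular, quasi-uniform simplicial mesh $\mathcal T_h$ of size $h\le1$. Let $V$ be the Lagrange finite element space of a fixed degree, with either the homogeneous Dirichlet condition or no essential boundary condition. Its nodal basis $\phi_1,\dots,\phi_N$ is numbered arbitrarily, and $V_j=\operatorname{span}\{\phi_j\}$. Given $f\in V^*$, we consider

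$$\min_{v\in V}\left\{F(v):=\int_\Omega \big(W(x,\nabla v)+g(v)\big)\,dx-\langle f,v\rangle\right\}.\tag{1}$$

Primes on $W$ denote derivatives in the second variable.

**Assumption 1** (Smoothness). The function $W$ is measurable in $x$ and $C^2$ in its second variable, with $W(\cdot,0)\in L^1$ and $W'(\cdot,0)\in L^2$. For some $q\in(2,3]$ and $c,C>0$,

$$cI\le W''(x,\xi)\le CI,\qquad |W''(x,\xi)-W''(x,\xi')|\le C|\xi-\xi'|^{q-2}.$$

The function $g\colon\mathbb R\to\mathbb R$ is convex and has a Lipschitz derivative.

**Assumption 2** (Sharpness). Problem (1) has a solution $u^*$, and

$$\|v-u^*\|_{H^1}^2\le C\,(F(v)-F(u^*)),\qquad v\in K_0:=\{v\in V:F(v)\le F(u^{(0)})\},$$

where $u^{(0)}$ is the initial guess.

Under the Dirichlet condition, Assumption 2 follows from Assumption 1 and the Poincaré inequality, with a constant independent of $f$ and $u^{(0)}$.

We write $A\lesssim B$ if $A\le CB$ with $C$ depending only on $\Omega$, the mesh regularity, the polynomial degree, and the constants in the assumptions. We write $A\approx B$ if $A\lesssim B\lesssim A$. The $L^2(\Omega)$-norm is denoted by $\|\cdot\|$. For $T\in\mathcal T_h$, we set $|y|_T=\|y\|_{L^\infty(T)}$ and denote the mean of $y$ over $T$ by $y_T$. We use the following standard facts on piecewise polynomials [2] without further comment:

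$$\sum_Th^d|y|_T^p\approx\|y\|_{L^p}^p,\qquad |\nabla y|_T\lesssim h^{-1}|y|_T,\qquad |y-y_T|_T\lesssim h|\nabla y|_T .$$

Here $p\in[1,\infty)$ is fixed. Moreover, $|y|_T$ is comparable to the largest modulus of a nodal value of $y$ on $T$.

As in [13], let $d_F(w;v)=F(v+w)-F(v)-\langle F'(v),w\rangle$. For $\omega\in[1,2)$, we set $\varepsilon=2-\omega$ and define the local energy functional

$$F_j(w;v)=F(v)+\langle F'(v),w\rangle+\frac2\omega\int_0^1d_F(\theta w;v)\,\frac{d\theta}{\theta},\qquad w\in V_j.\tag{2}$$

If $F$ is quadratic, the last term equals $d_F(w;v)/\omega$. In this case, Algorithm 1 is the classical SOR method, and $\omega$ is the stability parameter of [13, Assumption 1(c)].

**Algorithm 1** Successive subspace correction method with over-relaxation

> Choose $\omega\in[1,2)$ and $u^{(0)}\in V$.
> **for** $n=0,1,2,\dots$ **do**
> &emsp;$v_0=u^{(n)}$
> &emsp;**for** $j=1,\dots,N$ **do**
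> &emsp;&emsp;$v_j=v_{j-1}+\operatorname*{arg\,min}_{w\in V_j}F_j(w;v_{j-1})$
> &emsp;**end for**
> &emsp;$u^{(n+1)}=v_N$
> **end for**

The functional (2) is chosen so that the sufficient decrease estimate of [13, Lemma 1] becomes an identity.

**Lemma 1 (Local decrease)** *Under Assumption 1, $F_j(\cdot;v)$ has a unique minimizer $t\phi_j$. We have $t=0$ only if $\langle F'(v),\phi_j\rangle=0$, and*

$$F(v)-F(v+t\phi_j)=\frac\varepsilon\omega\, d_F(t\phi_j;v)\approx\varepsilon h^{d-2}t^2.\tag{3}$$

*Proof.* Let $\chi(t)=F(v+t\phi_j)-F(v)$. By Assumption 1, $\chi$ is strongly convex and $\chi(t)-\chi'(0)t\approx h^{d-2}t^2$. Hence $\chi(t)/t$, extended by $\chi'(0)$ at $t=0$, is an increasing bijection of $\mathbb R$. The derivative of $F_j(t\phi_j;v)$ in $t$ is $\chi'(0)+\frac2\omega(\chi(t)/t-\chi'(0))$. Therefore the minimizer is the unique solution of

$$\frac{\chi(t)}t=\Big(1-\frac\omega2\Big)\chi'(0),\tag{4}$$

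and the assertions follow. □

Equation (4) selects the longest step allowed by the Armijo condition [1] with constant $1-\omega/2$. It need not be solved exactly. Sections 2 and 3 use only that the decrease is comparable to $\varepsilon h^{d-2}t^2$, and that $t=0$ only if $\chi'(0)=0$.

For the iterates of Algorithm 1, we write

$$\zeta_k=F(u^{(k)})-F(u^*),\quad e^{(k)}=u^{(k)}-u^*,\quad \delta^{(k)}=u^{(k+1)}-u^{(k)},\quad \eta_k=h^{-1}\|\delta^{(k)}\|.$$

Summing (3) over a sweep gives

$$\zeta_k-\zeta_{k+1}\approx\varepsilon\eta_k^2.\tag{5}$$

To describe the effect of the ordering, we number the Dirichlet nodes, if any, after the free ones. For $v\in V$ and nodes $i,j$ of $T$, let

$$a^T_{ij}(v)=\int_TW''(x,\nabla v)\nabla\phi_i\cdot\nabla\phi_j\,dx.$$

For shape functions $y,z$ on $T$ with nodal values $y_i,z_i$, we define

$$B_T(v;y,z)=\sum_{i<j}a_{ij}^T(v)y_iz_j+\frac12\sum_ja^T_{jj}(v)y_jz_j,\qquad b_T(v;y)=B_T(v;y,1).$$

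Since $\sum_i\phi_i=1$ on $T$, we have $b_T(v;1)=\frac12\sum_{i,j}a_{ij}^T(v)=0$ for every ordering. Hence $b_T(v;y)=b_T(v;y-y_T)$, and Assumption 1 yields

$$\begin{aligned}|b_T(v;y)|&\lesssim h^{d-1}|\nabla y|_T,\\ |b_T(v;y)-b_T(v';y)|&\lesssim h^{d-1}|\nabla(v-v')|_T^{q-2}|\nabla y|_T.\end{aligned}\tag{6}$$

In what follows, $r=2/(3-q)\in(2,\infty]$, so that $\frac1r+\frac{q-1}2=1$.

**Lemma 2 (Equation of a sweep)** *Under Assumption 1, for $k\ge0$ and $y\in V$, we have*

$$|\langle F'(u^{(k)}),y\rangle|\lesssim h^{-1}\eta_k\|y\|\tag{7}$$

*and*

$$\Big|\langle F'(u^{(k)}),y\rangle+\sum_Ty_T\,b_T(u^{(k)};\delta^{(k)})\Big|\lesssim\Big(1+\frac\varepsilon h\Big)\eta_k\|y\|_{H^1}+\frac{\eta_k^{q-1}}h\|y\|_{L^r}.\tag{8}$$

*Proof.* Write $u=u^{(k)}$ and $\delta=\delta^{(k)}=\sum_jt_j\phi_j$. We set

$$z_j(\theta)=\sum_{i<j}t_i\phi_i+\theta t_j\phi_j,\qquad G_j=\int_0^1\langle F'(u+z_j(\theta)),\phi_j\rangle\,d\theta.$$

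The $j$th correction changes the energy by $t_jG_j$. By Lemma 1, $|G_j|\lesssim\varepsilon h^{d-2}|t_j|$, also when $t_j=0$. Consequently,

$$\Big|\sum_jG_jy_j\Big|\lesssim\frac\varepsilon h\,\eta_k\|y\|.\tag{9}$$

On each element, $|z_j(\theta)|_T\lesssim|\delta|_T$. Since $W'$ and $g'$ are Lipschitz, we get

$$|G_j-\langle F'(u),\phi_j\rangle|\lesssim\sum_{T\ni j}h^{d-2}|\delta|_T.$$

Together with (9), this proves (7).

Expanding $W'$ to first order at $\nabla u$ instead, we obtain

$$\Big|\sum_jG_jy_j-\langle F'(u),y\rangle-\sum_TB_T(u;\delta,y)\Big|\lesssim\sum_Th^d\Big(\frac1h\Big(\frac{|\delta|_T}h\Big)^{q-1}+|\delta|_T\Big)|y|_T.$$

By Hölder's inequality, the right-hand side is $\lesssim h^{-1}\eta_k^{q-1}\|y\|_{L^r}+h\eta_k\|y\|$. Finally,

$$\sum_T|B_T(u;\delta,y-y_T)|\lesssim\sum_Th^{d-1}|\delta|_T|\nabla y|_T\lesssim\eta_k\|\nabla y\|.$$

Combining these two estimates with (9) gives (8). □

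**Lemma 3 (Increments)** *Under Assumption 1, for $k<l$, we have*

$$\|\nabla(u^{(l)}-u^{(k)})\|^2\lesssim(\eta_k+\eta_l)\sum_{i=k}^{l-1}\eta_i.$$

*Proof.* The left-hand side is $\lesssim\langle F'(u^{(l)})-F'(u^{(k)}),u^{(l)}-u^{(k)}\rangle$. We apply (7) at $k$ and at $l$, and use $\|u^{(l)}-u^{(k)}\|\le h\sum_{i=k}^{l-1}\eta_i$. □

If all $\eta_i$ are comparable, Lemma 3 says that $m$ sweeps change the gradient by $O(\sqrt m\,\eta_k)$, whereas the triangle inequality gives only $O(m\eta_k)$.

## 3 Convergence theorems

In this section, we estimate the decrease of the energy over many sweeps by taking $y=e^{(k)}$ in (8) and summing over $k$. The difficult term is $\sum_kI(k,k+1)$, where

$$I(k,l)=\sum_Te^{(k)}_T\,b_T(u^{(k)};u^{(l)}-u^{(k)}).$$

Estimating its summands separately gives no acceleration. Summation by parts is not directly available either, because the coefficients of $b_T$ change in every sweep. We therefore treat the sum as a Riemann–Stieltjes sum and coarsen it repeatedly, keeping the sweeps at which $\eta_k$ is small. We set

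$$C_h=\sup_{v\in V\setminus\{0\}}\frac{\|v\|_{L^r}}{\|v\|_{H^1}},\qquad\Lambda_J=\sum_{\nu=0}^{J-1}2^{-\nu(3-q)/2}.$$

**Lemma 4 (Cancellation)** *Suppose that Assumptions 1 and 2 hold. Let $n\ge0$, $m=2^J$ with $J\ge2$, and $\bar\eta^2=\frac1m\sum_{k=n}^{n+m-1}\eta_k^2$. Then there exist $n\le k_*<l_*<n+m$ with $l_*-k_*\ge m/2$ such that*

$$\Big|\sum_{k=k_*}^{l_*-1}I(k,k+1)\Big|\lesssim\frac{\zeta_n}h+m\zeta_n^{1/2}\Big(J\bar\eta+\frac{C_h\Lambda_J}h\bar\eta^{\,q-1}\Big).$$

*Proof.* By (5) and Assumption 2, $\|e^{(k)}\|_{H^1}\lesssim\zeta_n^{1/2}$ for all $k\ge n$. Thus (6) gives

$$|I(k,l)|\lesssim\zeta_n/h,\qquad n\le k<l.\tag{10}$$

For $n\le k<i<l$, we put $y=u^{(i)}-u^{(k)}$ and $z=u^{(l)}-u^{(i)}$. Then

$$I(k,i)+I(i,l)-I(k,l)=\sum_Ty_T\,b_T(u^{(i)};z)+\sum_Te_T^{(k)}\big(b_T(u^{(i)};z)-b_T(u^{(k)};z)\big).$$

By (6), Hölder's inequality, and $\|\nabla z\|\lesssim\zeta_n^{1/2}$, it follows that

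$$|I(k,i)+I(i,l)-I(k,l)|\lesssim\zeta_n^{1/2}\Big(\sum_{j=k}^{i-1}\eta_j+\frac{C_h}h\|\nabla y\|^{q-2}\|\nabla z\|\Big).\tag{11}$$

For $0\le\nu\le J-2$, we split $\{n,\dots,n+m-1\}$ into consecutive blocks of length $2^\nu$. Let $P_\nu$ consist of the first index minimizing $\eta_k$ in each block. Then $P_0$ contains all indices and $P_{\nu+1}\subset P_\nu$. Let $k_*$ and $l_*$ be the first and the last of the four elements of $P_{J-2}$, so that $l_*-k_*\ge m/2$.

We denote by $\Sigma_\nu$ the sum of $I(k,l)$ over all pairs of consecutive elements of $P_\nu\cap[k_*,l_*]$. We have to estimate $\Sigma_0$, and (10) gives $|\Sigma_{J-2}|\lesssim\zeta_n/h$.

Let $k<l$ be consecutive elements of $P_{\nu+1}$, and let $Q$ be the union of the two adjacent blocks of length $2^{\nu+1}$ that contain them. The set $P_\nu\cap Q$ has four elements, and each of its elements $i$ satisfies $\eta_i\le2^{-\nu}\sum_{j\in Q}\eta_j$. By Lemma 3,

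$$\|\nabla(u^{(i)}-u^{(i')})\|^2\lesssim2^{-\nu}\Big(\sum_{j\in Q}\eta_j\Big)^2\le4\sum_{j\in Q}\eta_j^2,\qquad i,i'\in P_\nu\cap Q.$$

At most two elements of $P_\nu$ lie strictly between $k$ and $l$. Deleting them one at a time and using (11), we obtain

$$|\Sigma_\nu-\Sigma_{\nu+1}|\lesssim\zeta_n^{1/2}\sum_Q\Big(\sum_{j\in Q}\eta_j+\frac{C_h}h\Big(\sum_{j\in Q}\eta_j^2\Big)^{\frac{q-1}2}\Big).$$

There are at most $2^{-\nu}m$ sets $Q$, and each index belongs to at most two of them. Since $q\le3$, Hölder's inequality yields

$$|\Sigma_\nu-\Sigma_{\nu+1}|\lesssim m\zeta_n^{1/2}\Big(\bar\eta+\frac{C_h}h2^{-\nu(3-q)/2}\bar\eta^{\,q-1}\Big).$$

Summation over $\nu$ completes the proof. □

**Theorem 1** *Suppose that Assumptions 1 and 2 hold. In Algorithm 1, for $n\ge0$ and $m=2^J$ with $J\ge2$, we have*

$$\zeta_{n+m}\lesssim\left(\frac1{mh}+\frac{J+\varepsilon/h}{(\varepsilon m)^{1/2}}+\frac{C_h\Lambda_J\,\zeta_n^{(q-2)/2}}{h\,(\varepsilon m)^{(q-1)/2}}\right)\zeta_n.$$

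*Proof.* For $k<n+m$, (5) and the convexity of $F$ give $\zeta_{n+m}\le\zeta_k\le\langle F'(u^{(k)}),e^{(k)}\rangle$. We take $y=e^{(k)}$ in (8) and sum over $k_*\le k<l_*$. By Lemma 4 and Jensen's inequality,

$$\frac m2\zeta_{n+m}\lesssim\frac{\zeta_n}h+m\zeta_n^{1/2}\Big(\Big(J+\frac\varepsilon h\Big)\bar\eta+\frac{C_h\Lambda_J}h\bar\eta^{\,q-1}\Big).$$

It remains to insert $\bar\eta^2\lesssim\zeta_n/(\varepsilon m)$, which follows from (5). □

To make the dependence on $h$ explicit, we set $L_h=1+|\log h|$ and

$$\gamma_h=\begin{cases}L_h^{3/2},&\text{if } d=2\text{ and }q=3,\\1,&\text{otherwise}.\end{cases}$$

Since $W''$ is bounded, Assumption 1 remains true when $q$ is decreased. The restriction on $q$ in the next theorem can therefore always be met.

**Theorem 2** *Suppose that Assumptions 1 and 2 hold with $q\le2+2/d$, and let $\varepsilon=2-\omega\in[h,1]$. In Algorithm 1, we have $\zeta_{n+m}\le\zeta_n/2$ whenever*

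$$m\ge C\left(\frac\varepsilon{h^2}+\frac{L_h^2}\varepsilon+\frac1\varepsilon\Big(\frac{\gamma_h\,\zeta_n^{(q-2)/2}}h\Big)^{\frac2{q-1}}\right).\tag{12}$$

*In particular, if $\varepsilon\approx(\gamma_hh^{q-2})^{1/(q-1)}$, then*

$$\zeta_n\le2\exp\Big(-c\,\gamma_h^{-\frac1{q-1}}\,h^{\frac q{q-1}}\,n\Big)\zeta_0,\qquad n\ge0.\tag{13}$$

*The constants $C,c>0$ may also depend on an upper bound for $\zeta_0$. They are independent of $h$ and of the ordering of the nodes.*

*Proof.* If $d=2$ and $q=3$, then $\Lambda_J=J$, and $C_h\lesssim L_h^{1/2}$ by the discrete Sobolev inequality $\|v\|_{L^\infty}\lesssim L_h^{1/2}\|v\|_{H^1}$ [2, Section 4.9]. In all other cases, $\Lambda_J\lesssim1$, and $C_h\lesssim1$ by the Sobolev embedding.

Let $M$ be the expression in parentheses in (12). It satisfies $M\ge2/h$ and is bounded by a constant times a fixed power of $1/h$. For $C_0\ge4$, let $m=2^J$ be the smallest power of two with $m\ge C_0M$. Then $J\lesssim L_h\log C_0$ and $C_h\Lambda_J\lesssim\gamma_h\log C_0$. Hence each of the three terms in parentheses in Theorem 1 is $\lesssim C_0^{-1/2}\log C_0$.

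Choosing $C_0$ large and using the monotonicity of $\zeta_n$ proves the first assertion. For the stated choice of $\varepsilon$, we have $M\lesssim(\gamma_hh^{-q})^{1/(q-1)}$ for all $n$, which gives (13). □

The last term in (12) is the cost of the nonlinearity. Once $\zeta_n^{(q-2)/2}\le h/\gamma_h$, it is dominated by the second term. From then on, the choice $\varepsilon\approx hL_h$ halves the error every $O(h^{-1}L_h)$ sweeps, which is Young's order up to a logarithm.

## 4 A lower bound

In this section, we show that the exponent $q/(q-1)$ cannot be improved in two dimensions, even if (2) is replaced by another local solver. We call $\chi(t)=F(v+t\phi_j)-F(v)$ the profile of the $j$th local problem at $v$.

**Definition 1** A *relaxation rule* assigns a step $\mathcal R(\chi)\in\mathbb R$ to each strictly convex, coercive $\chi\in C^1(\mathbb R)$ with $\chi(0)=0$, in such a way that the following hold:

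(a) (Descent) $\chi(\mathcal R(\chi))\le0$.

(b) (Invariance) $\mathcal R(\tilde\chi)=\mathcal R(\chi)$ whenever $\min\{\tilde\chi,0\}=c\min\{\chi,0\}$ for some $c>0$.

(c) (Continuity) The restriction of $\mathcal R$ to $C^2$ profiles is continuous in the topology of $C^2_{\rm loc}(\mathbb R)$.

The associated method is Algorithm 1 with the corrections $\mathcal R(\chi)\phi_j$. The rule may be tuned to $h$ and $W$, but it is the same for all nodes and sweeps.

*Example 1* Exact minimization and the rule (4) are relaxation rules. So are the classical nonlinear SOR steps $\omega\operatorname{arg\,min}\chi$, if they are shortened to the step (4), with any fixed parameter, whenever they exceed it.

For a density $W$ independent of $x$ and a number $t_0$, we put $\xi_0=(t_0,t_0)$ and

$$\Phi(\xi)=W(\xi_0+\xi)-W(\xi_0)-W'(\xi_0)\cdot\xi,\qquad\psi(t)=\Phi(t,t).$$

**Assumption 3** (Nonlinearity). We have $d=2$, and $W$ depends only on $|\xi|$ and satisfies Assumption 1. For some $t_0$, the function $\psi'$ is strictly concave near $0$, and there exist $c_1,c_2>0$ such that

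$$\psi'(t)=c_1t-c_2|t|^{q-1}+o(|t|^{q-1})\qquad\text{as }t\to0.\tag{14}$$

*Example 2* Let $W\in C^3$ be isotropic and nonquadratic, and let it satisfy Assumption 1 with $q=3$. The third derivative of $t\mapsto W(t,t)$ is odd and not identically zero. It is therefore negative at some $t_0$, and Assumption 3 holds.

For $q<3$, an example is $W(\xi)=w(|\xi|/\sqrt2)$, where $w'(t)=2t-\beta(t)|t-1|^{q-1}$ for $t\ge0$. Here $\beta$ is a sufficiently small smooth cutoff function, supported in $(0,2)$ and equal to a positive constant near $t_0=1$.

We use piecewise linear elements on $\Omega=(0,1)^2$ without essential boundary conditions. Let $1/h$ be an integer. A grid node $(ih,jh)$ is called red if $i+j$ is even and black otherwise. Each grid square is cut along the diagonal that joins its black vertices. The red and the black nodes are divided into classes $R_0,R_1$ and $B_0,B_1$ according to the parity of $j$. A sweep visits the red nodes first, then $B_0$, and then $B_1$. Finally, we define $g_\pm$ by $g_+(0)=0$, $g_+'(t)=\max\{t,-1\}$, and $g_-(t)=g_+(-t)$.

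**Theorem 3** *Suppose that Assumption 3 holds. In the above setting, let $h$ be sufficiently small and let $\mathcal R$ be any relaxation rule. Then there exist $g\in\{g_+,g_-\}$, a load $f$ with $|\langle f,v\rangle|\lesssim\|\nabla v\|_{L^1}$, and $u^{(0)}\in V$ such that Assumption 2 holds, $\zeta_0\approx1$, and*

$$\zeta_n\le\zeta_0/2\quad\Longrightarrow\quad n\gtrsim h^{-\frac q{q-1}}.\tag{15}$$

*If $\mathcal R$ is the rule (4) with $\omega=2-\varepsilon\in[1,2)$, then*

$$\zeta_n\le\zeta_0/2\quad\Longrightarrow\quad n\gtrsim\frac\varepsilon{h^2}+\frac1\varepsilon\,h^{-\frac2{q-1}}.\tag{16}$$

*All constants, including that in Assumption 2 and the threshold for $h$, depend only on $W$.*

We construct an exact orbit that drifts slowly. If the rule dissipates much energy, this alone limits the speed. Otherwise, the rule sustains an oscillation of the red nodes whose mean force opposes the load. We use the following theorem of Browder [3]. If $\mathcal C\subset\mathbb R^k$ is nonempty, compact, and convex, and $\Psi\colon[0,1]\times\mathcal C\to\mathcal C$ is continuous, then $\{(\theta,z):\Psi(\theta,z)=z\}$ contains a connected set that meets both $\{0\}\times\mathcal C$ and $\{1\}\times\mathcal C$.

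*Proof.* Let $a=(h/\vartheta)^{1/(q-1)}$, where $\vartheta\in(0,1)$ is a small constant to be fixed in Step 3. For small $h$, we have $h\le a\le1$.

*Step 1: Reduction of a sweep.* Each triangle has a right angle at its red vertex, and it has one vertex in each of $B_0$ and $B_1$. Let $v_R,v_0,v_1$ be the corresponding values of $v\in V$. For $\lambda\in\{h,-h\}$ and $\mu\in\mathbb R$, we first apply the method to the auxiliary functional

$$\hat F(v)=\sum_T\frac{h^2}2\Big[\Phi\Big(\frac{v_R-v_0}h-t_0,\frac{v_R-v_1}h-t_0\Big)-\Big(\frac\lambda2+\mu\Big)\frac{v_0}h-\Big(\frac\lambda2-\mu\Big)\frac{v_1}h\Big].$$

For real $x,y,z$, let $U(x,y,z)\in V$ have the value $z$ at the black nodes, $z+h(t_0+x)$ on $R_0$, and $z+h(t_0+y)$ on $R_1$. We consider a sweep starting at $U(x,y,z)$.

No two red nodes share a triangle. At a red node with offset $t\in\{x,y\}$, the profile at the step $h\tau$ is a positive multiple of $\psi(t+\tau)-\psi(t)$. By Definition 1, the new offset $t^+$ is a continuous function of $t$ alone, and $\psi(t^+)\le\psi(t)$. In particular, $|t^+|\lesssim|t|$.

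At every black node, including those on the boundary, exactly half of the adjacent triangles have their red vertex in $R_0$. Hence all nodes in $B_0$ take a common step $h\tau_0$, and all nodes in $B_1$ then take a common step $h\tau_1$. Up to positive factors, their profiles are the successive one-variable increments of

$$X(\tau_0,\tau_1)=\frac12\sum_{t=x^+,\,y^+}\big(\Phi(t-\tau_0,t-\tau_1)-\psi(t)\big)-\Big(\frac\lambda2+\mu\Big)\tau_0-\Big(\frac\lambda2-\mu\Big)\tau_1.$$

The steps $\tau_0,\tau_1$ are continuous in $(x,y,\mu)$ and symmetric in $(x,y)$. They satisfy $X(\tau_0,\tau_1)\le X(\tau_0,0)\le0$.

Let $p(t)=(t+t^+)/2$ and $\sigma=x^+-y$. We shall find $\lambda$, $|x|,|y|\le a$, and $|\mu|\lesssim a$ such that

$$p(x)=p(y),\qquad\tau_0=\tau_1=\sigma.\tag{17}$$

In this case $\sigma=y^+-x$ as well, so that the sweep maps $U(x,y,z)$ to $U(y,x,z+h\sigma)$. By symmetry, every subsequent sweep again exchanges the offsets and adds $h\sigma$ to $z$.

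*Step 2: Sign conditions.* Let $|x|,|y|\le a$. We claim that, for a large constant $K$,

$$\tau_0\ge\tau_1\ \text{ if }\mu=Ka,\qquad\tau_0\le\tau_1\ \text{ if }\mu=-Ka.\tag{18}$$

Suppose that $\mu=Ka$ and $\tau_1>\tau_0$. With $\tau=(\tau_0,\tau_1)$, strong convexity gives

$$0\ge X(\tau_0,\tau_1)\ge c|\tau|^2-Ca|\tau|+\mu(\tau_1-\tau_0).$$

Thus $|\tau|\lesssim a$, with a constant independent of $K$. For large $K$, it follows that $\partial_{\tau_0}X(0,0)<0<\partial_{\tau_1}X(\tau_0,0)$. The descent property then forces $\tau_0\ge0\ge\tau_1$, a contradiction. The case $\mu=-Ka$ is analogous.

Next, suppose that $p(x)=p(y)$ and $\tau_0=\tau_1$. We define

$$D(x,y)=-\frac12\int_0^1\big(\psi'(x^+-\theta\sigma)+\psi'(y^+-\theta\sigma)\big)\,d\theta.$$

The convex function $t\mapsto X(t,t)$ vanishes at $0$ and is nonpositive at $\tau_0$. Its mean slope between $0$ and $\sigma$, understood as the derivative if $\sigma=0$, is $D(x,y)-\lambda$. Therefore,

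$$\lambda\sigma\ge0\ \text{ and }\ D(x,y)/\lambda>1\quad\Longrightarrow\quad\lambda(\tau_0-\sigma)\le0.\tag{19}$$

At $x=y=0$, we have $\sigma=0$ and $X(t,t)=\psi(-t)-\lambda t$. Hence

$$x=y=0\quad\Longrightarrow\quad\lambda(\tau_0-\sigma)\ge0.\tag{20}$$

*Step 3: A family of states.* We construct $\lambda$ and a continuous map $[0,1]^2\ni(\theta_1,\theta_2)\mapsto(x,y)\in[-a,a]^2$ with the following properties:

(i) $x=y=0$ if $\theta_1=0$.

(ii) $p(y)\le p(x)$ if $\theta_2=0$, and $p(y)\ge p(x)$ if $\theta_2=1$.

(iii) If $\theta_1=1$ and $p(x)=p(y)$, then the hypotheses of (19) hold.

Let $S(t)=-D(t,t)$, which is the mean of $\psi'$ between $t$ and $t^+$. By the descent property,

$$S(t)(t^+-t)=\psi(t^+)-\psi(t)\le0.\tag{21}$$

Suppose first that $|S(t_1)|>h$ for some $t_1\in[-a,a]$. We take $\lambda=-h\operatorname{sign}S(t_1)$ and $x=y=\theta_1t_1$. Then (i) and (ii) are clear, and (iii) follows from (21).

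Now suppose that $|S|\le h=\vartheta a^{q-1}$ on $[-a,a]$, and take $\lambda=h$. Below, $o(1)$ denotes a quantity that can be made arbitrarily small, uniformly in $\mathcal R$, by choosing first $\vartheta$ and then $h$ small. By (14), $S(t)=c_1p(t)+O(a^{q-1})$ on $[-a,a]$. Hence $p(t)=O(a^{q-1})$ and, since $q>2$, $t^+=-t+o(1)a$. Using (14) once more, we obtain

$$c_1p(t)=\frac{c_2}q|t|^{q-1}+o(1)a^{q-1},\qquad|t|\le a.\tag{22}$$

Let $t_*$ minimize $p$ on $[-a,a]$. Since $p(t_*)\le p(0)=0$, (22) gives $|t_*|\le a/2$. For $\theta_1\le\frac12$, we set $x=y=2\theta_1t_*$. For $\theta_1\ge\frac12$, we set

$$x=t_*-\Big(\theta_1-\frac12\Big)(1-\theta_2)a,\qquad y=t_*+\Big(\theta_1-\frac12\Big)\theta_2a.$$

Property (i) is clear, and (ii) follows from the minimality of $p(t_*)$.

To prove (iii), let $y-x=a/2$ and $p(x)=p(y)$. By (22), $x/a=-\frac14+o(1)$ and $y/a=\frac14+o(1)$. Consequently,

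$$x^+/a=\tfrac14+o(1),\qquad y^+/a=-\tfrac14+o(1),\qquad\sigma/a=o(1).$$

The intervals $[x,x^+]$ and $[y^+,y]$ have the same midpoint, and $S(x)\le0\le S(y)$ by (21). The mean of a strictly concave function over concentric intervals decreases strictly with their length. Hence $x^+-x\ge y-y^+$, that is, $\sigma\ge0$.

Moreover, $(x^++y^+-\sigma)/2=p(y)$. Thus (14) and (22) give

$$\frac{D(x,y)}{a^{q-1}}=-\frac{c_1p(y)}{a^{q-1}}+c_24^{1-q}+o(1)=c_24^{1-q}\Big(1-\frac1q\Big)+o(1).$$

We fix $\vartheta$ so small that this exceeds $\vartheta$ for all small $h$. Then $D(x,y)>\lambda$, which proves (iii).

*Step 4: Solution of* (17). Let $\mathcal C=[0,1]\times[-Ka,Ka]$, and let $\Pi$ be the projection onto $\mathcal C$. We apply Browder's theorem to

$$\Psi(\theta_1;\theta_2,\mu)=\Pi\big(\theta_2-p(y)+p(x),\ \mu-\tau_0+\tau_1\big).$$

By (ii) and (18), every fixed point satisfies $p(x)=p(y)$ and $\tau_0=\tau_1$. We thus obtain a connected set of such points that joins $\theta_1=0$ to $\theta_1=1$. On this set, the continuous function $\lambda(\tau_0-\sigma)$ is nonnegative at $\theta_1=0$ by (20), and nonpositive at $\theta_1=1$ by (19). It vanishes somewhere, which gives (17). Note that $|\sigma|\lesssim a$.

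*Step 5: Construction of the problem.* We assume that $\lambda=h$. If $\lambda=-h$, we replace $g_+$ by $g_-$ and the initial level $-4$ by $4$, and argue in the same way. Since $W$ is isotropic, we can write

$$\hat F(v)=\int_\Omega\big(W(\nabla v)-v\big)\,dx-\langle f,v\rangle+\text{const}.$$

Here $f$ is a sum of element functionals that vanish on constants and have nodal coefficients of size $O(h)$. Hence $|\langle f,v\rangle|\lesssim\|\nabla v\|_{L^1}$.

We take this $f$ and $g=g_+$ in (1), and set $u^{(0)}=U(x,y,-4)$. Then $F-\hat F$ is constant on the functions with values at most $-1$. Along the orbit of Step 1, the profiles of $\hat F$ are nonpositive only for steps of size $O(ha)$. By convexity and Definition 1(b), the iterates for $F$ and $\hat F$ coincide as long as $nh|\sigma|\le1$.

Each grid square contains one triangle of each red class. Thus $\hat F(U(y,x,z+h\sigma))=\hat F(U(x,y,z))-h\sigma$, and $\sigma\ge0$ by descent. We conclude that

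$$\zeta_n=\zeta_0-nh\sigma\qquad\text{if }nh\sigma\le1.$$

Since $F(u^{(0)}+1)=F(u^{(0)})-1$, we have $\zeta_0\ge1$. Therefore, $\zeta_n\le\zeta_0/2$ requires $nh\sigma\ge\frac12$. As $h\sigma\lesssim ha\approx h^{q/(q-1)}$, this proves (15).

For the rule (4), estimate (5) gives $h\sigma\approx\varepsilon\eta_0^2$. All nodal steps are $O(ha)$ and the black ones equal $h\sigma$, so that $\sigma^2\lesssim\eta_0^2\lesssim a^2$. It follows that $h\sigma\lesssim\min\{h^2/\varepsilon,\varepsilon a^2\}$, which proves (16).

*Step 6: Verification of Assumption 2.* We have $F(v)\ge c\|\nabla v\|^2+\|v\|_{L^1}-C$ and $F(u^{(0)})\le C$. Hence a minimizer $u^*$ exists, $\zeta_0\lesssim1$, and $K_0$ is bounded in $H^1(\Omega)$ uniformly in $h$.

Let $E=\{u^*\ge-\frac12\}$. The identity $\langle F'(u^*),1\rangle=0$ reads $\int_\Omega\max\{u^*,-1\}\,dx=0$. Hence

$$\frac12\le\int_E\Big(u^*+\frac12\Big)\,dx\lesssim|E|^{1/2}.$$

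For $v\in K_0$ and $e=v-u^*$, the strong convexity of $W$ and the definition of $g_+$ give

$$F(v)-F(u^*)\gtrsim\|\nabla e\|^2+\int_E\frac{e^2}{1+|e|}\,dx\gtrsim\|\nabla e\|^2+\Big(\int_E|e|\,dx\Big)^2\gtrsim\|e\|_{H^1}^2.$$

The second inequality uses the Cauchy–Schwarz inequality and $\|e\|_{L^1}\lesssim1$. The third uses the Poincaré inequality and $|E|\gtrsim1$. □

For $d=2$, $q<3$, and $\zeta_0\approx1$, the bounds (12) and (16) agree up to constants for every $\varepsilon\in[h,1]$. They thus determine the worst-case number of sweeps of Algorithm 1 as a function of both $h$ and $\omega$. For $q=3$, this number is

$$\frac{2-\omega}{h^2}+\frac1{(2-\omega)h}$$

up to logarithmic factors.

## 5 Comparison to existing works

In this section, we compare the results with earlier work and indicate the origin of the tools used above.

Applied to the nodal decomposition of (1), the theory of Park and Xu [13, Theorem 3] gives $O(h^{-2})$ parallel iterations per halving of the error, since the stable decomposition constant is of order $h^{-2}$. The estimates of Tai and Xu [16] for exact local problems are governed by the same constant. For energies that are only weakly smooth of order $q\le2$, the constant is of order $h^{-q}$, and [13, Theorem 2] leads to the count $h^{-q/(q-1)}$. Theorems 2 and 3 show that, in two dimensions, over-relaxation continues this law up to $q=3$. Further smoothness does not improve the exponent for any relaxation rule.

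For linear problems, the acceleration of SOR was established by Young [20] for consistently ordered matrices and by Kahan for Stieltjes matrices; see [17]. Fix and Larsen [5] studied finite element matrices, and Peng and Yin [14] obtained acceleration without momentum for two-block least squares problems. For nonlinear problems, Schechter [15] proved global convergence, and Ortega and Rockoff [10] identified asymptotic rates by linearization at the solution. Estimate (16) shows that the parameter suggested by the linear theory can lose the entire acceleration in the nonlinear phase.

Park [12] extended the Xu–Zikatanov identity [19] to composite quadratic problems. That result characterizes the worst energy contraction in one sweep. Theorem 1 rests instead on cancellation over many sweeps. Its proof needs no consistent ordering and no sign condition on the matrix entries, and it allows the nonlinearity to couple all nodes of an element.

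Prescribing the energy decrease as in (3) is the idea behind the Itoh–Abe discrete gradient method. Miyatake, Sogabe, and Zhang [9] identified this method with SOR for quadratic energies, and non-accelerated rates for smooth energies were proved in [4]. By the remark after Lemma 1, Theorem 2 also applies to it, with a time step of order $(\varepsilon h^{d-2})^{-1}$ in the nodal coordinates.

The interpretation of SOR as a damped wave equation is due to Garabedian [6], and testing with the error is the usual multiplier argument for such equations. Deleting points from a Stieltjes sum goes back to L. C. Young [21]. In Lemma 4, the regularity needed for this argument is supplied by the iteration itself, through Lemma 3. Periodic orbits were used to exclude acceleration of the heavy-ball method in [7]. A descent method cannot cycle through different energy levels, and Theorem 3 uses orbits that are periodic up to a translation instead.

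## 6 An application

In this section, we consider the regularized $s$-Laplacian problem

$$-\operatorname{div}\Big(\big(\kappa+(1+|\nabla u|^2)^{\frac{s-2}2}\big)\nabla u\Big)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,$$

where $1\le s<2$, $\kappa>0$, and $f\in H^{-1}(\Omega)$. Its finite element approximation is (1) with $g=0$ and

$$W(\xi)=\frac\kappa2|\xi|^2+\frac1s(1+|\xi|^2)^{s/2}.$$

The eigenvalues of $W''$ lie in $[\kappa,\kappa+1]$, and the third derivatives of $W$ are bounded. Hence Assumptions 1 and 2 hold for every $q\in(2,3]$. For $u^{(0)}=0$, we have $\zeta_0\lesssim\|f\|_{H^{-1}}^2$.

We apply Theorem 2 with $q=3$ if $d=2$ and with $q=8/3$ if $d=3$. For any quasi-uniform mesh and any ordering, we obtain

$$\begin{aligned}\zeta_n&\le2\exp\big(-c\,h^{3/2}L_h^{-3/4}\,n\big)\zeta_0&&\text{if }d=2\text{ and }2-\omega\approx h^{1/2}L_h^{3/4},\\ \zeta_n&\le2\exp\big(-c\,h^{8/5}\,n\big)\zeta_0&&\text{if }d=3\text{ and }2-\omega\approx h^{2/5}.\end{aligned}$$

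No regularity of the solution is required. By Example 2, Theorem 3 applies to the same density. Thus, once natural boundary conditions and a reaction term are admitted, no relaxation rule has a worst-case exponent below $3/2$ in two dimensions.

## 7 Conclusion

We proved that over-relaxation accelerates the successive subspace correction method globally for strongly convex quasilinear finite element energies with bounded, Hölder continuous Hessians, on all quasi-uniform meshes and in all orderings. In two dimensions, the resulting exponent $q/(q-1)$ is optimal among the rules of Definition 1. For smooth nonquadratic isotropic densities, it equals $3/2$.

Several questions remain open. For $q=3$, the upper and lower bounds differ by the factor $L_h^{3/4}$, and we have no matching lower bound in three dimensions or for pure Dirichlet problems. Theorem 3 does not cover rules that vary with the node or the sweep, or that may increase the energy. Finally, Lemma 3 uses strong convexity, so the degenerate $s$-Laplacian is not covered. The quasi-norm techniques of [8] may be useful for that problem.

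## References

1. Armijo, L.: Minimization of functions having Lipschitz continuous first partial derivatives. Pacific J. Math. **16**, 1–3 (1966)
2. Brenner, S.C., Scott, R.: The Mathematical Theory of Finite Element Methods. Springer, New York (2008)
3. Browder, F.E.: On continuity of fixed points under deformations of continuous mappings. Summa Brasil. Math. **4**, 183–191 (1960)
4. Ehrhardt, M.J., Riis, E.S., Ringholm, T., Schönlieb, C.B.: A geometric integration approach to smooth optimisation: Foundations of the discrete gradient method. arXiv preprint arXiv:1805.06444
5. Fix, G.J., Larsen, K.: On the convergence of SOR iterations for finite element approximations to elliptic boundary value problems. SIAM J. Numer. Anal. **8**, 536–547 (1971)
6. Garabedian, P.R.: Estimation of the relaxation factor for small mesh size. Math. Tables Aids Comput. **10**, 183–185 (1956)
7. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv preprint arXiv:2307.11291
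8. Lee, Y.J., Park, J.: On the linear convergence of additive Schwarz methods for the p-Laplacian. IMA J. Numer. Anal. (2024). DOI 10.1093/imanum/drae068
9. Miyatake, Y., Sogabe, T., Zhang, S.L.: On the equivalence between SOR-type methods for linear systems and the discrete gradient methods for gradient systems. J. Comput. Appl. Math. **342**, 58–69 (2018)
10. Ortega, J.M., Rockoff, M.L.: Nonlinear difference equations and Gauss–Seidel type iterative methods. SIAM J. Numer. Anal. **3**, 497–513 (1966)
11. Park, J.: Additive Schwarz methods for convex optimization as gradient methods. SIAM J. Numer. Anal. **58**(3), 1495–1530 (2020)
12. Park, J.: A sharp convergence estimate for successive subspace correction methods for composite quadratic optimization. arXiv preprint arXiv:2612.49630
13. Park, J., Xu, J.: Theory of parallel subspace correction methods for smooth convex optimization
14. Peng, L., Yin, W.: Block acceleration without momentum: On optimal stepsizes of block gradient descent for least-squares. arXiv preprint arXiv:2405.16020
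15. Schechter, S.: Iteration methods for nonlinear problems. Trans. Amer. Math. Soc. **104**, 179–189 (1962)
16. Tai, X.C., Xu, J.: Global and uniform convergence of subspace correction methods for some convex optimization problems. Math. Comp. **71**(237), 105–124 (2002)
17. Varga, R.S.: Matrix Iterative Analysis, 2nd edn. Springer, Berlin (2000)
18. Xu, J.: Iterative methods by space decomposition and subspace correction. SIAM Rev. **34**(4), 581–613 (1992)
19. Xu, J., Zikatanov, L.: The method of alternating projections and the method of subspace corrections in Hilbert space. J. Amer. Math. Soc. **15**(3), 573–597 (2002)
20. Young, D.: Iterative methods for solving partial difference equations of elliptic type. Trans. Amer. Math. Soc. **76**, 92–111 (1954)
21. Young, L.C.: An inequality of the Hölder type, connected with Stieltjes integration. Acta Math. **67**, 251–282 (1936)
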